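# MINIMAX-OPTIMAL FLOW MATCHING ON COMPACT MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian Flow Matching fits a vector field to geodesics joining noise to data and samples by following that field. This paper shows that the method attains the minimax rate in 2-Wasserstein distance on every closed Riemannian manifold of dimension $d\ge3$. For positive target densities of any smoothness $s>0$, the error is of order $n^{-(s+1)/(2s+d)}$, with no logarithmic factor and no assumption on the population velocity or the cut locus. With a suitable time schedule and hypothesis class, one noise draw per observation suffices for $d\ge4$, and $(\log n)^4$ draws suffice for $d=3$. With more draws, the rate is also optimal for $d=1$ and within a logarithm of optimal for $d=2$. The bound covers general hypothesis classes as well, and their entropy contributes only a Monte Carlo error that vanishes as the number of draws grows. For $d\ge2$, we prove that no bound through the usual constant-speed regression error can give these rates.

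## 1 INTRODUCTION

Directions, torsion angles and rotations are data on compact manifolds. *Riemannian Flow Matching* (RFM) (Chen & Lipman, 2024) models such data by joining each observation to a noise point with a minimizing geodesic, regressing velocity on position, and integrating the fitted field.

Baheri (2026, Corollary 1) gives an end-to-end $W_2$ bound for this pipeline. Its statistical term is $n^{-\beta/(2\beta+d)}$ up to logarithms, where $\epsilon^{-d/\beta}$ is the metric entropy of the hypothesis class. The bound assumes that the population velocity is Lipschitz, that the training marginals are bounded above and below, and that they agree with the population flow. It also contains a misspecification gap. Two difficulties stand between this result and an optimal one. First, minimizing geodesics jump at the cut locus, so the regularity of the velocity is unclear. Second, the minimax $W_2$ rate for positive $s$-smooth densities is $n^{-(s+1)/(2s+d)}$ when $d\ge3$, which is faster than the regression rate at the same smoothness. Euclidean proofs obtain this gain from Gaussian smoothing, whereas the kernel of geodesic interpolation can be discontinuous.

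This paper resolves both difficulties. The main observation is that the geodesic kernel has bounded variation on every closed manifold, and that this much regularity is enough for every $s$.

**Our contributions.**

- **An end-to-end bound at the minimax rate.** We bound the $W_2$ error by the minimax rate (up to a logarithm if $d=2$) plus Monte Carlo, approximation, optimization and solver errors (Corollary 1). The conditions on the population flow are proved, with a time-integrable Lipschitz constant, and there is no misspecification gap (Theorem 2).
- **Optimality with one draw per observation.** Least squares over the fields induced by smooth densities is minimax with a single draw when $d\ge4$ (Corollary 2).
- **Lower bounds.** For constant-speed geodesics and uniform times, the worst-case regression error of any estimator is at least of order $n^{-(s+1/2)/(2s+d)}$ (Theorem 3). For that interpolant and $d\ge2$, no choice of hypothesis class makes the earlier bound optimal.

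**Organization.** Section 3 contains the results. Section 4 simplifies the sampler on symmetric spaces and compares exponents. All proofs are in the appendix.

## 2 RELATED WORK

**Flow matching and its statistical rates.** Flow matching is due to Lipman et al. (2023). Nearly minimax Euclidean rates were obtained by Fukumizu et al. (2024), following the scale-by-scale analysis of diffusions by Oko et al. (2023), and by Kunkel & Trabs (2025) through kernel density estimation. The closest result is that of Gao & Jiao (2026). For Gaussian interpolation on the cube, with $s\ge1$, $d\ge3$ and $m$ draws per observation, they prove the rate $n^{-(s+1)/(2s+d)}+(nm)^{-(s+1)/(2s+d+1)}$ up to logarithms. This reaches the minimax exponent at $m\approx n^{1/(2s+d)}$. They also separate data fluctuations from auxiliary ones, as we do. Huang et al. (2026) study repeated draws, loss weights with integrable reciprocal, and a structured class for Gaussian mixtures.

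**Generative modeling on manifolds.** De Bortoli et al. (2022) analyze Riemannian diffusions. Guan et al. (2026) bound the total variation error of RFM samplers given an accurate field and a $C^2$ population velocity, and they verify this regularity on spheres. We know of no earlier minimax guarantee for RFM. Our geometric input is Lipschitz continuity of the cut time. For a fixed point or submanifold, this is due to Itoh & Tanaka (2001) and Li & Nirenberg (2005). We need it jointly in the point and direction. Figalli et al. (2015, Remark B.19) leave that version open in general, so we include a proof.

**Theory and end-to-end error bounds.** The minimax $W_2$ rates are due to Niles-Weed & Berthet (2022) and, on manifolds, Divol (2022). Grönwall bounds with time-integrable Lipschitz constants appear in Benton et al. (2024) and Stéphanovitch (2026). We keep the regression-then-transport structure of Baheri (2026), but our proofs do not use that paper's results.

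## 3 MAIN RESULTS

### 3.1 SETTING AND REGRESSION DATA FROM CONDITIONAL FLOW MATCHING

Let $(\mathcal M,g)$ be a smooth, connected, compact $d$-manifold without boundary, scaled to have volume one, with diameter $D$. The base law $\mu_0$ has a positive Lipschitz density $f_0$. We observe $n\ge2$ independent samples $X_i\sim\mu^*=f\,dx$. Fix $s>0$, and write $\tau=1-t$ throughout.

**Time schedule.** Put $h=\frac14n^{-1/(2s+d)}$. Define a probability density $w$ on $[0,1-h]$ and its reciprocal $\nu$ by
$$w(t)\propto\frac1\tau\Big[(h/\tau)^{1/4}+\frac1{\log(1/h)}+\tau^{1/4}\Big],\qquad \nu=1/w .$$

**Regression dataset.** For each observation $X_i$, repeat the following $m\ge1$ times independently, giving $N=nm$ tuples:

1. draw $T_{ij}\sim w$ and $Z_{ij}\sim\mu_0$ independently;
2. let $\gamma_{ij}:[0,1]\to\mathcal M$ be the almost surely unique minimizing geodesic from $Z_{ij}$ to $X_i$;
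3. set $X_{ij}=\gamma_{ij}(T_{ij})$ and $Y_{ij}=\dot\gamma_{ij}(T_{ij})$.

**Learning rule.** The field $\hat v$ minimizes, to within $\eta$ over a class $\mathcal F_n$, the risk
$$\hat{\mathcal R}(v)=\frac1N\sum_{i,j}\nu(T_{ij})^2\,|v(T_{ij},X_{ij})-Y_{ij}|^2. \tag{1}$$
This is the ordinary RFM loss under a schedule. If $\kappa$ is the quantile function of $w$, then $\kappa'=\nu\circ\kappa$, so (1) is the unweighted, uniform-time loss of the field $\kappa'v(\kappa,\cdot)$ for the interpolant $\gamma\circ\kappa$. The case $m=1$ is the design of Baheri (2026).

We measure fields in the norm $\|v\|_\nu^2=\int_0^{1-h}\nu(t)\|v_t\|_2^2\,dt$, where $v_t=v(t,\cdot)$. By Cauchy–Schwarz,
$$\int_0^{1-h}\|v_t\|_2\,dt\le\|v\|_\nu. \tag{2}$$

**Population target.** For a unit vector $\xi\in T_x\mathcal M$, let $R_t(\xi)$ be the largest $r$ such that the geodesic with initial velocity $\xi$ minimizes on $[-tr,\tau r]$. Put $\Omega_t(x)=\{r\xi:0\le r<R_t(\xi)\}$. Let $J(z,y)$ be the Jacobian of $\exp_z$ at $\log_zy$. Writing $z=\exp_x(-tu)$ and $y=\exp_x(\tau u)$, define
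$$\big(p_t[q](x),\,j_t[q](x)\big)=\int_{\Omega_t(x)}(1,u)\,q(y)f_0(z)J(z,y)\,du,\qquad v^q_t=\frac{j_t[q]}{p_t[q]}. \tag{3}$$
If the data have density $q$, then $p_t[q]$ is the density of $\gamma(t)$ and $v^q(t,x)=\mathbb E[\dot\gamma(t)\mid\gamma(t)=x]$ (Appendix A.2). The regression target is $v^\dagger=v^f$.

**Flow-based estimator and solver.** Training does not visit $(1-h,1]$, so we complete a field $v$ on that interval without further use of the data. Let $q_v$ minimize $\|v-v^q\|_\nu$ over the compact class $\mathcal P$ defined below. The *completion* $\bar v$ equals $v$ up to time $1-h$ and $v^{q_v}$ afterwards. If $v=v^q$, we simply take $\bar v=v^q$.

Let $\Phi^v_t$ be the flow of $v$, and let $\Phi^v_{1,K}$ be a $K$-step numerical approximation of $\Phi_1^v$. The estimator is $\hat\mu_n=(\Phi^{\bar{\hat v}}_{1,K})_\#\mu_0$. Estimators and suprema are assumed measurable.

### 3.2 ASSUMPTIONS

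Let $\Pi_\lambda$ project onto the eigenfunctions of $-\Delta$ with eigenvalue at most $\lambda^2$. Lipschitz constants of fields are defined by parallel transport along minimizing geodesics.

**Assumption 1** (Target class). *Fix $b\ge2$ and $0<\alpha\le\min(s,1)$. The density $f$ belongs to the set $\mathcal P$ of probability densities $q$ with*
$$b^{-1}\le q\le b,\qquad |q(x)-q(y)|\le b\,d_{\mathcal M}(x,y)^\alpha,\qquad \|q-\Pi_\lambda q\|_2\le b\lambda^{-s}\quad(\lambda>0).$$

For large $b$, this class contains any given $C^s$ ball of densities bounded away from zero.

**Assumption 2** (Hypothesis class). *One of the following holds. Each case defines a Monte Carlo error $\epsilon_N$.*

*(a) General fields. Every $v\in\mathcal F_n$ is Borel, with $|v|\le B$ and $\int_0^{1-h}\operatorname{Lip}(v_t)\,dt\le L$. For some $\theta\in(0,2)$ and $\epsilon_N>0$,*
$$\log\mathcal N(\mathcal F_n,\epsilon,\|\cdot\|_\infty)\le N\epsilon_N^2(\epsilon_N/\epsilon)^\theta\qquad\text{for }\epsilon_N^2\le\epsilon\le\epsilon_N .$$

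*(b) Induced fields. $\mathcal F_n=\{v^q:q\in\mathcal G\}$ for an arbitrary nonempty $\mathcal G\subset\mathcal P$. Here*
$$\epsilon_N=(V_n/N)^{\frac{s+1}{2s+3}},\qquad V_n=\begin{cases}h^{3-d},&d\ge4,\\(\log n)^4,&d=3,\\1,&d\le2.\end{cases}$$

*In both cases put $\mathcal E_{\rm approx}=\inf_{v\in\mathcal F_n}\|v-v^\dagger\|_\nu$.*

**Remark 1.** Suppose the entropy is $\epsilon^{-d/\beta}\operatorname{polylog}(1/\epsilon)$, as in Baheri (2026). If $d<2\beta$, the entropy condition in (a) holds with $\epsilon_N=N^{-\beta/(2\beta+d)}\operatorname{polylog}N$. If $d\ge2\beta$, it holds with the same value after replacing the class by an $\epsilon_N$-net. Case (b) needs no entropy condition.

**Assumption 3** (Solver error). *For all $v\in\mathcal F_n$, the function $d_{\mathcal M}(\Phi_1^{\bar v},\Phi_{1,K}^{\bar v})$ has $L^2(\mu_0)$ norm at most $\mathcal E_{\rm disc}(K)$.*

Constants $c,C>0$ depend only on $(\mathcal M,g),f_0,s,\alpha,b$ and, in case (a), on $B,L,\theta$.

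### 3.3 TWO-STEP GUARANTEES AND THEIR OPTIMALITY

Define
$$\rho_n=\begin{cases}n^{-(s+1)/(2s+d)},&d\ge3,\\ n^{-1/2}\log n,&d=2,\\ n^{-1/2},&d=1.\end{cases}$$

**Theorem 1** (Velocity regression at the Wasserstein rate). *Under Assumptions 1 and 2, for every $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat v-v^\dagger\|_\nu\le C\Big(\rho_n\sqrt{\log(e/\delta)}+\epsilon_N+\mathcal E_{\rm approx}+\sqrt\eta\Big).$$

**Theorem 2** (Regularity and flow-to-measure stability). *Let Assumption 1 hold.*

*(i) For every $q\in\mathcal P$, we have $c\le p_t[q]\le C$ and $|v^q|\le D$. The field $v^q$ is $\alpha$-Hölder in $(t,x)$ with constant $C$, and*
$$\operatorname{Lip}(v^q_t)\le C(t\tau)^{\alpha-1}.$$
*Its flow carries $\mu_0$ to $p_t[q]\,dx$ at time $t$, and to $q\,dx$ at time one.*

*(ii) Every bounded Borel field $v$ with $\int_0^{1-h}\operatorname{Lip}(v_t)\,dt\le L$ satisfies*
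$$W_2\big((\Phi_1^{\bar v})_\#\mu_0,\mu^*\big)\le Ce^L\|v-v^\dagger\|_\nu+Ch^{s+1}.$$

**Corollary 1** (End-to-end bound). *Under Assumptions 1–3, with probability at least $1-\delta$,*
$$W_2(\hat\mu_n,\mu^*)\le C\Big(\underbrace{\rho_n\sqrt{\log(e/\delta)}}_{\text{data}}+\underbrace{\epsilon_N}_{\text{Monte Carlo}}+\mathcal E_{\rm approx}+\sqrt\eta\Big)+\mathcal E_{\rm disc}(K).$$
*In case (b), the geodesic Euler scheme with $K$ equal steps has $\mathcal E_{\rm disc}(K)\le CK^{-\alpha}$.*

**Corollary 2** (Minimax rate). *Let $\eta\le\rho_n^2$. Then*
$$\sup_{f\in\mathcal P}\mathbb E\,W_2(\hat\mu_n,\mu^*)\le C\rho_n$$
*in each of the following settings.*

*(i) $\mathcal F_n=\{v^q:q\in\mathcal P\}$, the solver takes $K\ge\rho_n^{-1/\alpha}$ Euler steps, and*
$$m\ge1\ \ (d\ge4),\qquad m\ge(\log n)^4\ \ (d=3),\qquad m\ge n^{1/(2s+2)}\ \ (d\le2).$$

*(ii) $s\ge\alpha=1$, $m\ge n^{d+1}$ and $\mathcal E_{\rm disc}(K)\le\rho_n$. The class $\mathcal F_n$ consists of all fields bounded by $D$ and $L$-Lipschitz in $(t,x)$, for a large enough constant $L$.*

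*If $m=1$ in (i), the risk is at most $C\rho_n(\log n)^2$ for $d=3$, and at most $Cn^{-(s+1)/(2s+3)}$ for $d\le2$.*

**Theorem 3** (Lower bounds). *For large $n$, all possibly randomized estimators $\tilde\mu$ and $\tilde v$ based on $X_1,\dots,X_n$ satisfy*
$$\sup_{f\in\mathcal P}\mathbb E\,W_2(\tilde\mu,\mu^*)\ge c\max\big(n^{-\frac{s+1}{2s+d}},n^{-\frac12}\big), \tag{4}$$
$$\sup_{f\in\mathcal P}\mathbb E\Big(\int_0^1\!\!\int|\tilde v-v^f|^2\,p_t[f]\,dx\,dt\Big)^{1/2}\ge c\,n^{-\frac{s+1/2}{2s+d}}. \tag{5}$$

Inequality (4) is the known minimax bound, which we verify for $\mathcal P$. The quantity in (5) is the regression term in Corollary 1 of Baheri (2026), for constant-speed geodesics labeled by their velocities.

**Summary.** The sample contributes $\rho_n$, and the complexity of the hypothesis class contributes only through the number $nm$ of training tuples. For induced fields and $d\ge4$, the second contribution is already of the minimax order at $m=1$. The geometry affects only constants.

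## 4 SPHERES, TORI AND ROTATION GROUPS

On a compact symmetric space, the completion can avoid the integrals (3). Put $k=\lceil s\rceil-1$. For each $x$, project $t\mapsto v(t,x)$ in $L^2([1-2h,1-h])$ onto the polynomials of degree at most $k$. Use the resulting polynomial as $\bar v(t,x)$ on $(1-h,1]$.

**Proposition 1** (Completion by extrapolation). *Let $\mathcal M$ be a symmetric space and $\mu_0$ be uniform. Suppose $f\in\mathcal P$ and $\|f\|_{C^{k,s-k}}\le b$. Then, under Assumptions 2(a) and 3, Corollary 1 holds with this completion. So does Corollary 2(ii), uniformly over such $f$.*

Thus, given enough draws, regression over all Lipschitz fields followed by extrapolation in time attains $\rho_n$ for every $s\ge1$.

Table 1 compares exponents of $1/n$ for Lipschitz densities ($s=1$), ignoring logarithms. The first numerical column is the benchmark $\beta=1$ used by Baheri (2026). All entries are theoretical.

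Table 1: Convergence exponents for Lipschitz target densities.

| Manifold | Earlier benchmark | Corollary 2(i), $m=1$ | Corollary 2(i), enough draws | Minimax |
|---|---|---|---|---|
| $S^1$ | $1/3$ | $2/5$ | $1/2$ | $1/2$ |
| $S^2$, $T^2$ | $1/4$ | $2/5$ | $1/2$ | $1/2$ |
| $SO(3)$ | $1/5$ | $2/5$ | $2/5$ | $2/5$ |
| any, $d\ge4$ | $1/(d+2)$ | $2/(d+2)$ | $2/(d+2)$ | $2/(d+2)$ |

## 5 CONCLUSION

Geodesic flow matching attains the minimax $W_2$ rate for positive smooth densities on every closed manifold of dimension $d\ne2$. For $d=2$, our upper and lower bounds differ by a logarithm. We have not proved exact optimality with a single draw for $d\le3$. The procedure uses the parameters of $\mathcal P$, and we do not bound the cost of minimizing (1) or evaluating (3).

## A APPENDIX: THE GEODESIC KERNEL

Write $d(x,y)=d_{\mathcal M}(x,y)$, and let $\gamma_\xi$ be the geodesic with initial velocity $\xi\in T\mathcal M$. Give $T\mathcal M$ the Sasaki metric, and identify nearby tangent spaces using finitely many local orthonormal frames. The geodesic flow is smooth, hence Lipschitz for bounded speeds and times.

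We use the standard semiconcavity of squared distance. If $\zeta:[0,1]\to\mathcal M$ is a minimizing geodesic from $z$ to $y$, then
$$d(z,\exp_yu)^2\le d(z,y)^2+2\langle\dot\zeta(1),u\rangle+C|u|^2\qquad(u\in T_y\mathcal M). \tag{6}$$

### A.1 THE CUT TIME

**Lemma 1.** *The function $R_t(\xi)$ lies between $\operatorname{inj}(\mathcal M)$ and $D$, and is Lipschitz in $(t,\xi)$.*

*Proof.* The two bounds are immediate. We first show, for some $c_0>0$ and all $0<\sigma\le1$:

(∗) If $\gamma_\xi$ minimizes on $[0,1+\sigma]$ and $\epsilon:=\operatorname{dist}(\xi,\xi')\le c_0\sigma$, then $\gamma_{\xi'}$ minimizes on $[0,1]$.

Here $\xi$ and $\xi'$ need not be unit vectors.

*Step 1 (quantitative minimality).* Put $x=\gamma_\xi(0)$, $y=\gamma_\xi(1)$, $y^+=\gamma_\xi(1+\sigma)$ and $U=\dot\gamma_\xi(1)$. We claim that for $0<t<1$ and $z\in\mathcal M$,
$$G_t(z):=\frac{d(x,z)^2}{t}+\frac{d(z,y)^2}{\tau}-|\xi|^2\ge c\sigma\,d(z,\gamma_\xi(t))^2. \tag{7}$$
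Let $V$ be the final velocity of a minimizing geodesic from $z$ to $y$ parametrized on $[t,1]$. The triangle inequality, Cauchy–Schwarz and (6) give
$$\begin{aligned}(1+\sigma)|\xi|^2&\le\frac{d(x,z)^2}{t}+\frac{d(z,\exp_yu)^2}{\tau}+\frac{d(\exp_yu,y^+)^2}{\sigma}\\&\le(1+\sigma)|\xi|^2+G_t(z)+2\langle V-U,u\rangle+\frac{C|u|^2}{\sigma\tau}.\end{aligned}$$
Optimizing in $u$ yields $G_t(z)\ge c\sigma\tau|V-U|^2$. Now $z=\exp_y(-\tau V)$ and $\gamma_\xi(t)=\exp_y(-\tau U)$, and both arguments have length at most $D$. Hence $d(z,\gamma_\xi(t))\le C\tau|V-U|$, which proves (7).

*Step 2 (perturbation).* Put $r_*=\operatorname{inj}(\mathcal M)/4$ and fix an integer $k>(D+1)/r_*$. For $\mathbf u=(u_1,\dots,u_{k-1})\in(T_x\mathcal M)^{k-1}$ with $|u_i|\le r_*$, let $z_i$ be the exponential of $u_i$ after parallel transport to $\gamma_\xi(i/k)$. Let $z_0=\gamma_\xi(0)$ and $z_k=\gamma_\xi(1)$. The function
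$$F(\xi,\mathbf u)=k\sum_{i=0}^{k-1}d(z_i,z_{i+1})^2-|\xi|^2$$
is smooth for $|\xi|\le D+1$. Both $F$ and $\partial_{\mathbf u}F$ vanish at $\mathbf u=0$ for every such $\xi$. Taylor's formula therefore gives
$$|F(\xi',\mathbf u)-F(\xi,\mathbf u)|\le C\epsilon|\mathbf u|^2.$$
By Cauchy–Schwarz and (7), $F(\xi,\mathbf u)\ge\max_iG_{i/k}(z_i)\ge c\sigma|\mathbf u|^2$. Thus $F(\xi',\cdot)\ge0$ if $c_0$ is small.

Let $\zeta:[0,1]\to\mathcal M$ be a minimizing geodesic with the endpoints of $\gamma_{\xi'}$. Since the endpoints have moved by at most $C\epsilon$,
$$G_t(\zeta(t))\le|\dot\zeta|^2-|\xi'|^2+C\epsilon\le C\epsilon\qquad(t=i/k).$$
By (7), for small $c_0$ every $\zeta(i/k)$ lies within $r_*$ of $\gamma_{\xi'}(i/k)$. So $|\dot\zeta|^2-|\xi'|^2=F(\xi',\mathbf u)\ge0$ for some $\mathbf u$. This proves (∗).

*Step 3 (conclusion).* Let $\xi$ be a unit vector and $r=R_t(\xi)/(1+2\sigma)$. The segment $\gamma_\xi|_{[-tr,\tau r]}$ remains minimizing when extended by length $\sigma r$ at one of its two ends. Apply (∗) to this segment or its reversal. If $(t',\xi')$ is within $c\sigma$ of $(t,\xi)$, we obtain $R_{t'}(\xi')\ge r\ge R_t(\xi)-2D\sigma$. Exchanging the two points completes the proof. $\square$

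### A.2 KERNEL ESTIMATES

If the data have density $q$, then $(\gamma(0),\dot\gamma(0))=(z,u)$ has density $f_0(z)q(\exp_zu)J(z,\exp_zu)$ on $\{u\in\Omega_0(z)\}$. The geodesic flow preserves the Liouville measure $dx\,du$. Hence $(\gamma(t),\dot\gamma(t))$ has density $q(y)f_0(z)J(z,y)$ on $\{u\in\Omega_t(x)\}$. This proves the interpretation of (3). Differentiating $\mathbb E\varphi(\gamma(t))$ for smooth $\varphi$ gives, weakly,
$$\partial_tp_t[q]+\operatorname{div}j_t[q]=0,\qquad p_0[q]=f_0,\qquad p_1[q]=q. \tag{8}$$

Let $S_tq$ denote $p_t[q]$ or a frame component of $j_t[q]$. Then
$$S_tq(x)=\int_{\Omega_t(x)}q(E(x,u))\,a(t,x,u)\,du,\qquad E(x,u)=\exp_x(\tau u).$$
The function $a$ is Lipschitz on $\{|u|\le D\}$, because $J$ is the determinant of a Jacobi matrix depending smoothly on $(t,x,u)$.

**Lemma 2.** *(i) For $q\in\mathcal P$, we have $c\le p_t[q]\le C$. The function $S_tq(x)$ is $\alpha$-Hölder in $(t,x)$ with constant $C$, and $\operatorname{Lip}(S_tq)\le C(t\tau)^{\alpha-1}$.*

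*(ii) For $0<t<1$, the operator $S_t$ has a kernel $k_t(x,y)$ satisfying, for all $x$ and $\lambda\ge1$,*
$$|k_t(x,y)|\le C\tau^{-d}\mathbf 1_{\{d(x,y)\le D\tau\}},\qquad \|(I-\Pi_\lambda)k_t(x,\cdot)\|_2^2\le\frac{C\log(e/t)}{\lambda\,\tau^{d+1}}. \tag{9}$$
*In particular, $\|S_t\|_{L^2\to L^2}\le C$.*

*Proof. Step 1 (distance from conjugacy).* Fix $0<t<1$. For nonzero $u\in\overline{\Omega_t(x)}$, set
$$\sigma(u)=\max\{t,\ (R_t(u/|u|)-|u|)/D\}.$$
The geodesic from $x$ to $y=E(x,u)$ remains minimizing when extended at one end by the fraction $\sigma=\sigma(u)$ of its length. In particular, $E(x,\cdot)$ is a diffeomorphism near $\overline{\Omega_t(x)}$. We claim that
$$\|(d\exp_x)_{\tau u}^{-1}\|\le C/\sigma(u). \tag{10}$$
Suppose the extension is beyond $y$ and ends at $y^+$. Then $d(x,\cdot)^2+d(\cdot,y^+)^2/\sigma$ is minimal at $y$, so (6) gives $-C/\sigma\le\operatorname{Hess}_yd(x,\cdot)^2\le C$. A Jacobi field $Y$ on $[0,1]$ with $Y(0)=0$ satisfies $Y'(1)=\frac12\operatorname{Hess}_yd(x,\cdot)^2\,Y(1)$. Solving the Jacobi equation backwards gives $|Y'(0)|\le C|Y(1)|/\sigma$, which is (10). If the extension is beyond $x$, reverse the geodesic and use that the two differentials of the exponential map are adjoint.

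By polar coordinates and Lemma 1, $\Omega_t(x)$ is a Lipschitz domain with
$$\int_{\Omega_t(x)}\frac{du}{\sigma}\le C\log\frac et,\qquad\int_{\Omega_t(x)}\frac{du}{\sigma^2}\le\frac Ct,\qquad\operatorname{area}\,\partial\Omega_t(x)\le C. \tag{11}$$

*Step 2 (proof of (i)).* The domain $\Omega_t(x)$ lies in the ball of radius $D$. It contains the ball of radius $\operatorname{inj}(\mathcal M)/2$, on which $J\ge c$. This bounds $p_t[q]$ on both sides.

Moving $(t,x)$ by $\epsilon$ changes $E$ and $a$ by at most $C\epsilon$. By Lemma 1, it changes the domain by a set of volume at most $C\epsilon$. This gives the Hölder bound and, for any Lipschitz $\varphi$,
$$\operatorname{Lip}(S_t\varphi)\le C(\|\varphi\|_\infty+\operatorname{Lip}\varphi). \tag{12}$$

Next take a smooth $\varphi$ and differentiate $S_t\varphi$ in a unit direction in $x$. The changes in $a$ and in the domain contribute at most $C\|\varphi\|_\infty$. The remaining term is
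$$\int_{\Omega_t(x)}\langle\nabla_u(\varphi\circ E),\Gamma\rangle\,a\,du,\qquad\Gamma=\tau^{-1}(d\exp_x)_{\tau u}^{-1}\,\partial_xE.$$
By (10), $|\Gamma|\le C/(\tau\sigma)$ and $|\nabla_u\Gamma|\le C/(\tau\sigma^2)$. Integrating by parts and using (11), with $\sigma=t$ on the boundary, gives
$$\operatorname{Lip}(S_t\varphi)\le C\|\varphi\|_\infty/(t\tau). \tag{13}$$
This extends to continuous $\varphi$ by uniform approximation.

Take $\epsilon=t\tau$ and $q_\epsilon(x)=\inf_y\{q(y)+b\epsilon^{\alpha-1}d(x,y)\}$. Then $\operatorname{Lip}q_\epsilon\le b\epsilon^{\alpha-1}$ and $\|q-q_\epsilon\|_\infty\le b\epsilon^\alpha$. Applying (12) to $q_\epsilon$ and (13) to $q-q_\epsilon$ proves (i).

*Step 3 (proof of (ii)).* A change of variables gives
$$k_t(x,y)=\frac{a(t,x,u)}{\tau^dJ(x,y)}\qquad\text{for }y=E(x,u),\ u\in\Omega_t(x),$$
and $k_t(x,y)=0$ elsewhere. The function $J$ is symmetric, and $x$ lies on the minimizing geodesic from $y$ to $z$. Bishop's Jacobian comparison, applied from $y$, gives $J(z,y)\le CJ(x,y)$. So $|a|\le CJ(x,y)$, which proves the first bound in (9). Schur's test gives the operator bound.

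Write $k=k_t(x,\cdot)$ and $J=J(x,E(x,u))$. Both $a$ and $J$ are uniformly Lipschitz in $u$, so $|\nabla_u(a/J)|\le C/J$. By (10) and $dy=\tau^dJ\,du$,
$$|\nabla_yk|\,dy\le\frac{C}{\tau\sigma(u)}\,du\qquad\text{on }E(x,\Omega_t(x)).$$
On the boundary of this set, $k$ jumps by at most $C\tau^{-d}$ across an area of at most $C\tau^{d-1}$. By (11), its total variation satisfies $\operatorname{TV}(k)\le C\log(e/t)/\tau$.

We finish with the pseudo-Poincaré argument of Ledoux (2003). For $r\le1$, the heat semigroup satisfies $\|\nabla e^{r\Delta}\varphi\|_\infty\le Cr^{-1/2}\|\varphi\|_\infty$. Integrating in $r$ and dualizing gives $\|k-e^{r\Delta}k\|_1\le C\sqrt r\operatorname{TV}(k)$. Therefore
$$(1-e^{-1})\|(I-\Pi_\lambda)k\|_2^2\le\langle k,k-e^{\Delta/\lambda^2}k\rangle\le C\|k\|_\infty\operatorname{TV}(k)/\lambda.\qquad\square$$

### A.3 TRANSPORT ESTIMATES

Let $x(t)$ be an integral curve of a bounded field $v$, and let $y(t)$ be a Lipschitz curve with $y(0)=x(0)$. First variation along any minimizing geodesic gives, for almost every $t$,
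$$\tfrac{d}{dt}d(x,y)\le\operatorname{Lip}(v_t)\,d(x,y)+|\dot y-v(t,y)|.$$
Only the upper first-variation bound is used, and it also holds at cut points. By Grönwall's inequality,
$$d(x(T),y(T))\le e^{\int_0^T\operatorname{Lip}(v_t)dt}\int_0^T|\dot y-v(t,y)|\,dt. \tag{14}$$

For $q\in\mathcal P$, Lemma 2(i) shows that $v^q$ is bounded and $\int_0^1\operatorname{Lip}(v_t^q)\,dt\le C$. For such a field, the continuity equation has a unique measure solution, given by the flow (Ambrosio et al., 2008, Propositions 8.1.7–8.1.8, after embedding $\mathcal M$ and extending the field). So (8) implies
$$(\Phi_t^{v^q})_\#\mu_0=p_t[q]\,dx. \tag{15}$$
Take $y(t)=\Phi_t^{v^q}(Z)$ in (14), with $Z\sim\mu_0$. Minkowski's inequality and $p_t[q]\le C$ give
$$W_2\big((\Phi_T^v)_\#\mu_0,\,p_T[q]\big)\le Ce^{\int_0^T\operatorname{Lip}(v_t)dt}\int_0^T\|v_t-v_t^q\|_2\,dt. \tag{16}$$

For mean-zero $\psi$, let $\|\psi\|_{-1}=\sup\{\int\varphi\psi:\|\nabla\varphi\|_2\le1\}$. Probability densities $q,q'$ bounded above and below by positive constants satisfy
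$$c\|q-q'\|_{-1}\le W_2(q,q')\le C\|q-q'\|_{-1}. \tag{17}$$
The upper bound is the Benamou–Brenier formula along the linear interpolation (Peyre, 2018). For the lower bound, let $M$ be the maximal function of $|\nabla\varphi|$. Then $|\varphi(x)-\varphi(y)|\le Cd(x,y)(M(x)+M(y))$ and $\|M\|_2\le C\|\nabla\varphi\|_2$ (Hajłasz & Koskela, 2000). Integrate against an optimal coupling and apply Cauchy–Schwarz.

**Lemma 3** (The training interval determines the density). *For $q,f\in\mathcal P$,*
$$\|q-f\|_{-1}\le C\big(\|v^q-v^f\|_\nu+h^{s+1}\big).$$

*Proof.* Put $\psi=q-f$. By (15), (16), (17) and (2), $\|p_{1-h}[\psi]\|_{-1}\le C\|v^q-v^f\|_\nu$. By (8) and Lemma 2(ii),
$$\|\psi-p_{1-h}[\psi]\|_{-1}\le\int_{1-h}^1\|j_t[\psi]\|_2\,dt\le C_1h\|\psi\|_2.$$
Splitting at frequency $\lambda$ gives $\|\psi\|_2\le\lambda\|\psi\|_{-1}+2b\lambda^{-s}$. Choose $\lambda=1/(2C_1h)$ and absorb $\frac12\|\psi\|_{-1}$ into the left side. $\square$

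## B PROOF OF THEOREM 1

The normalizing constant of $w$ lies in $[1,9]$, so
$$\nu(t)\le9\tau\min\{(\tau/h)^{1/4},\ \log(1/h),\ \tau^{-1/4}\}\le9.$$
It follows that
$$\int_0^{1-h}\frac{\nu}{\tau^d}\,dt\le Cn\rho_n^2,\qquad\int_0^{1-h}\frac{\nu^3\log(e/t)}{\tau^{d+1}}\,dt\le CV_n. \tag{18}$$
For the first integral, use the three entries of the minimum when $d\ge3$, $d=2$ and $d=1$, respectively. They give $Ch^{2-d}$, $C\log^2(1/h)$ and $C$. For the second, use them when $d\ge4$, $d=3$ and $d\le2$.

Put $\ell=\log(e/\delta)$, $r_0=\rho_n\sqrt\ell+\epsilon_N$ and $r(v)=\|v-v^\dagger\|_\nu$. Note that $h^{s+1}+\sqrt{\ell/N}\le Cr_0$. Since $r(v)\le C$ on $\mathcal F_n$, we may assume $\epsilon_N<1$.

### B.1 STEP 1: EXCESS RISK AND FLUCTUATION OF THE DATA

Define the excess loss
$$\Delta_v(t,x,u)=\nu(t)^2\big(|v(t,x)-u|^2-|v^\dagger(t,x)-u|^2\big).$$
Let $P_N$ be the empirical average over the $N$ tuples, $Q$ its conditional expectation given $X_1,\dots,X_n$, and $P$ its expectation. Labels have length at most $D$, and $v^\dagger$ is their conditional mean. Hence
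$$|\Delta_v|\le C\nu|v-v^\dagger|\le C,\qquad P\Delta_v=\int_0^{1-h}\!\!\nu\int|v-v^\dagger|^2p_t[f]\,dx\,dt\asymp r(v)^2. \tag{19}$$

Let $H(y)$ be the pair of kernels of $p_t$ and $j_t$ at $(x,y)$, viewed as a function of $(t,x)$ in $L^2(\nu\,dt\,dx)$. By (9) and (18), $\|H(y)\|^2\le Cn\rho_n^2$ for every $y$. Put $\Xi=n^{-1}\sum_iH(X_i)-\mathbb EH(X_1)$. Then $\mathbb E\|\Xi\|^2\le C\rho_n^2$, and changing one observation changes $\|\Xi\|$ by at most $C\rho_n/\sqrt n$. By McDiarmid's inequality, $\|\Xi\|\le Cr_0$ with probability at least $1-\delta/2$. From now on we condition on data for which this holds.

Given $X_i=y$, the density of $\gamma_{ij}(t)$ is the kernel of $p_t$ at $(\cdot,y)$. Thus, for a function $\varphi$ and a field $\chi$ of $(t,x)$,
$$(Q-P)\big[\nu^2(\varphi+\langle\chi,u\rangle)\big]=\langle(\varphi,\chi),\Xi\rangle.$$
Apply this first to $(|v|^2-|v^\dagger|^2,\,-2(v-v^\dagger))$ and then to $(|v-v^\dagger|^2,\,0)$. With (19), we obtain
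$$|(Q-P)\Delta_v|\le Cr_0r(v),\qquad Q\Delta_v^2\le Cr(v)^2+Cr_0r(v)\qquad(v\in\mathcal F_n). \tag{20}$$

### B.2 STEP 2: A LOCALIZED MONTE CARLO BOUND

Given the data, the $N$ tuples are independent. We now number them by a single index $i$. Define
$$M(r)=\sup\{|(P_N-Q)\Delta_v|:v\in\mathcal F_n,\ r(v)\le r\}.$$
We claim that
$$\mathbb EM(r)\le Cr_0r\qquad(r\ge r_0). \tag{21}$$
By symmetrization, it suffices to bound $\mathfrak R=\mathbb E\sup_{r(v)\le r}|N^{-1}\sum_i\varepsilon_i\Delta_v(i)|$, where the $\varepsilon_i$ are independent signs.

**Case (a).** Let $\hat\sigma^2=\sup_{r(v)\le r}P_N\Delta_v^2$. Symmetrization, contraction and (20) give $\mathbb E\hat\sigma^2\le C(r^2+\mathfrak R)$. The map $v\mapsto\Delta_v$ is Lipschitz in the supremum norm. For $\epsilon\ge\epsilon_N$, the entropy is at most $N\epsilon_N^2$ by monotonicity. Since $\theta<2$, Dudley's entropy integral, truncated at a multiple of $\epsilon_N^2$, gives
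$$\mathfrak R\le C\epsilon_N^2+C(\epsilon_N+N^{-1/2})\,\mathbb E\hat\sigma\le Cr_0^2+Cr_0\sqrt{r^2+\mathfrak R}.$$
Solving for $\mathfrak R$ proves (21).

**Case (b).** Let $k_i^0,\dots,k_i^d\in L^2(\mathcal M)$ be the kernels of $p_t$ and of the components of $j_t$, at the time and position of tuple $i$. Since $p_t[q]\ge c$ on $\mathcal P$,
$$|\Delta_{v^q}(i)-\Delta_{v^{q'}}(i)|\le C\nu(T_i)^2\Big(\sum_{l=0}^d\langle k_i^l,q-q'\rangle^2\Big)^{1/2}.$$
The vector contraction inequality (Maurer, 2016) states that if $|\psi_i(q)-\psi_i(q')|\le|\phi_i(q)-\phi_i(q')|$ for real-valued $\psi_i$ and Euclidean-valued $\phi_i$, then
$$\mathbb E\sup_q\sum_i\varepsilon_i\psi_i(q)\le\sqrt2\,\mathbb E\sup_q\sum_{i,l}\varepsilon_{il}\phi_i(q)_l.$$
Enlarge the index set to all $q\in\mathcal P$ with $r(v^q)\le r$. This set contains $f$, and $\Delta_{v^f}=0$. Applying the inequality to $\pm\Delta$ therefore gives
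$$\mathfrak R\le C\,\mathbb E\sup_q\langle\Theta,q-f\rangle,\qquad\Theta=\frac1N\sum_{i,l}\varepsilon_{il}\,\nu(T_i)^2k_i^l.$$

Let $\Pi^0=\Pi_1$ and $\Pi^j=\Pi_{2^j}-\Pi_{2^{j-1}}$ for $j\ge1$. The bounds (9) are uniform in $x$, and $T_i\sim w$ independently of the data. Hence, by (18),
$$\mathbb E\|\Pi^j\Theta\|_2^2\le C2^{-j}V_n/N\qquad(j\ge0).$$
For $j=0$ this uses $\|k_t(x,\cdot)\|_2^2\le C\tau^{-d}$. On the index set, Lemma 3 gives $\|q-f\|_{-1}\le Cr$. With Assumption 1, this yields $\|\Pi^j(q-f)\|_2\le C\min(2^jr,2^{-js})$. Splitting the sum at $2^j=r^{-1/(s+1)}$, we get
$$\mathfrak R\le C\sqrt{\frac{V_n}N}\sum_{j\ge0}2^{-j/2}\min(2^jr,2^{-js})\le C\sqrt{\frac{V_n}N}\;r^{\frac{2s+1}{2s+2}}=C\epsilon_Nr\Big(\frac{\epsilon_N}r\Big)^{\frac1{2s+2}}.$$
Since $\epsilon_N\le r_0\le r$, this proves (21).

### B.3 STEP 3: CONCLUDE THE RATE FOR APPROXIMATE ERM

We use Talagrand's inequality for independent, not necessarily identically distributed summands (Klein & Rio, 2005). It states that the supremum $M$ of centered averages of uniformly bounded functions, with average variance at most $\sigma^2$, satisfies $M\le C(\mathbb EM+\sigma\sqrt{y/N}+y/N)$ with probability at least $1-e^{-y}$.

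Apply it to $M(2^jr_0)$ with $y=\ell+j+1$, using (20) and (21). The failure probabilities sum to at most $\delta/2$. Off these events, $M(2^jr_0)\le Cr_0^22^{3j/2}$ for all $j\ge0$. By monotonicity,
$$M(r)\le Cr_0^{1/2}r^{3/2}\qquad(r\ge r_0).$$

Let $v^\circ\in\mathcal F_n$ and $\hat r=r(\hat v)$. If $\hat r\ge\max(r_0,r(v^\circ))$, the inequality $P_N\Delta_{\hat v}\le P_N\Delta_{v^\circ}+\eta$, together with (19) and (20), gives
$$c\hat r^2\le Cr(v^\circ)^2+\eta+Cr_0\hat r+Cr_0^{1/2}\hat r^{3/2}.$$
In all cases, therefore, $\hat r\le C(r_0+r(v^\circ)+\sqrt\eta)$. Take the infimum over $v^\circ$. $\square$

## C PROOFS OF THEOREM 2 AND ITS CONSEQUENCES

*Proof of Theorem 2.* Part (i) follows from (3), Lemma 2(i) and (15).

For (ii), put $q=q_v$. Since $f\in\mathcal P$, we have $\|v-v^q\|_\nu\le\|v-v^\dagger\|_\nu$, and so $\|v^q-v^\dagger\|_\nu\le2\|v-v^\dagger\|_\nu$. The field $\bar v$ has integrated Lipschitz constant at most $L+C$ and equals $v^q$ after time $1-h$. By (16) and (2),
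$$W_2\big((\Phi_1^{\bar v})_\#\mu_0,q\big)\le Ce^L\|v-v^\dagger\|_\nu.$$
By (17) and Lemma 3, $W_2(q,f)\le C(\|v-v^\dagger\|_\nu+h^{s+1})$. Add the two bounds. $\square$

*Proof of Corollary 1.* Combine Theorems 1 and 2 with Assumption 3 and $h^{s+1}\le C\rho_n$. In case (b), Theorem 2(i) supplies $L\le C$.

The Euler scheme follows the curve $y(t)=\exp_{y(t_i)}\big((t-t_i)v^q(t_i,y(t_i))\big)$ on $[t_i,t_{i+1}]$, where $t_i=i/K$. Joint Hölder continuity gives $|\dot y-v^q(t,y)|\le CK^{-\alpha}$. Now apply (14). $\square$

*Proof of Corollary 2.* In both settings $v^\dagger\in\mathcal F_n$, by definition in (i) and by Theorem 2(i) in (ii). So $\mathcal E_{\rm approx}=0$. After integrating the tail bound in Corollary 1, it remains to bound $\epsilon_N$.

In (i) with $d\ge4$, we have $V_n/N\le Ch^{3-d}h^{2s+d}=Ch^{2s+3}$, so $\epsilon_N\le Ch^{s+1}$. For $d=3$, $\epsilon_N=\rho_n((\log n)^4/m)^{(s+1)/(2s+3)}$. For $d\le2$, $\epsilon_N=(nm)^{-(s+1)/(2s+3)}$. These formulas give all the claims about (i), including those for $m=1$.

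In (ii), the entropy is at most $C\epsilon^{-(d+1)}$. Assumption 2(a) then holds with $\theta=1$ and $\epsilon_N=(C/N)^{1/(2d+3)}\le Cn^{-1/2}$. $\square$

*Proof of Proposition 1.* On a symmetric space, translation along any geodesic is realized by isometries. Hence $\Omega_t(x)$ and $J(z,y)$ in (3) do not depend on $t$ for fixed $(x,u)$. Only $f(\exp_x\tau u)$ depends on $t$, so $v^\dagger(\cdot,x)$ has $C^{k,s-k}$ norm at most $C$, uniformly in $x$.

For $t>1-h$, the completion has the form
$$\bar v(t,x)=\int_{1-2h}^{1-h}\Lambda_h(t,t')\,v(t',x)\,dt',$$
where $|\Lambda_h|\le C/h$ by scaling. So $\bar v$ is bounded and $\int_0^1\operatorname{Lip}(\bar v_t)\,dt\le CL$. The operator reproduces polynomials of degree $k$, and Taylor's formula gives $|\overline{v^\dagger}-v^\dagger|\le Ch^s$ on $(1-h,1]$. By linearity and (2),
$$\int_0^1\|\bar v_t-v_t^\dagger\|_2\,dt\le C\|v-v^\dagger\|_\nu+Ch^{s+1}.$$
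Inequality (16) with $q=f$ now replaces Theorem 2(ii) in the two preceding proofs. $\square$

## D PROOF OF THEOREM 3

**Step 1: a separated family.** In one chart, take $M\asymp h^{-d}$ disjointly supported translates of $\psi(\cdot/h)$, where $\psi\ne0$ is smooth and compactly supported with integral zero. Divide them by the volume density to obtain mean-zero functions $\psi_i$ on $\mathcal M$. For a small constant $a>0$, set
$$f_\omega=1+ah^s\sum_i\omega_i\psi_i,\qquad\omega\in\{0,1\}^M.$$
Then $\|\nabla^k(f_\omega-1)\|_\infty\le C_kah^{s-k}$ for every $k\ge0$. The cases $k=0,1$ bound the $\alpha$-Hölder seminorm by $Ca$, since $\alpha\le s$. For an integer $k\ge s/2$,
$$\|(I-\Pi_\lambda)f_\omega\|_2\le Cah^s\min\{1,(\lambda h)^{-2k}\}\le Ca\lambda^{-s}.$$
So $f_\omega\in\mathcal P$ for small $a$.

The Varshamov–Gilbert lemma gives at least $2^{M/8}$ indices at mutual Hamming distance at least $M/8$. Any two corresponding densities $q\ne f$ satisfy
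$$\|q-f\|_2\asymp ah^s,\qquad\|\nabla(q-f)\|_2\asymp ah^{s-1},\qquad n\operatorname{KL}(q\|f)\le Cna^2h^{2s}\le Ca^2M.$$
For small $a$, Fano's inequality (Tsybakov, 2009, Chapter 2) bounds the minimax risk in any metric from below by a constant times the minimal separation of this family.

**Step 2: separation in $W_2$.** By (17),
$$W_2(q,f)\ge c\|q-f\|_2^2/\|\nabla(q-f)\|_2\ge cah^{s+1}.$$
This gives the first term in (4). For the second, use Le Cam's two-point bound with the densities $1$ and $1+an^{-1/2}\varphi_1$, where $\varphi_1$ is a nonconstant Laplace eigenfunction. Their $n$-sample divergence is at most $Ca^2$, and by (17) their distance is at least $can^{-1/2}$.

**Step 3: separation of the velocities.** For $q\ne f$ in the family, put $\varphi=q/f$. For large $n$, $\|\nabla\varphi\|_2\ge cah^{s-1}$ and $\|\nabla^2\varphi\|_\infty\le Cah^{s-2}$. Let $U$ have the conditional law of $\dot\gamma(t)$ given $\gamma(t)=x$ under $f$. By (3),
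$$v^q(t,x)-v^f(t,x)=\frac{\operatorname{Cov}\big(U,\varphi(\exp_x\tau U)\big)}{\mathbb E\,\varphi(\exp_x\tau U)}.$$
The density of $U$ is bounded below on a fixed ball, so $\operatorname{Cov}(U)\succeq cI$. Since $|U|\le D$, Taylor's formula gives
$$\|v_t^q-v_t^f\|_2\ge c\tau ah^{s-1}-C\tau^2ah^{s-2}.$$
For a small constant $c_1$ and $c_1h/2\le\tau\le c_1h$, the right side is at least a positive constant times $ah^s$. Thus $v^q$ and $v^f$ are separated by $cah^{s+1/2}$ in $L^2(dt\,dx)$. Since $p_t[f]\ge c$, Step 1 gives (5). $\square$
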